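# PAC learning of distributions from examples labelled with their probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We investigate how much a learner of distributions over a discrete domain gains when each example comes with an approximation of its probability. Learners need not be computable, and they are judged on the worst target in a given class.

Let the error be the expected Kullback–Leibler divergence, and let log-probabilities be disclosed with Laplace noise of scale $\gamma\le1$. We prove that, for every class, $35m/\gamma^2$ plain examples give at most twice the error attainable with $m$ labelled examples. This remains true for strings of any fixed length with a label on every symbol. With one label per example and error $\varepsilon\le1/324$, the largest possible exchange rate is $\Theta(\ln(1+\varepsilon/\gamma^2)/\varepsilon)$.

We also prove that log-probabilities rounded to polynomially many binary places do not enlarge the family of classes which are absolutely PAC learnable wrt the divergence. For the $\ell_1$ distance they do enlarge it, and we determine by how much. Every countable class which is absolutely PAC learnable from such labels is PAC learnable from plain examples, at a cost polynomial in the accuracy parameter and in any fixed iterated logarithm of the index of the target. A nondecreasing function of the index can serve here only if it eventually dominates some iterated logarithm.

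## 1. Introduction

A distribution $d$ over a discrete domain can be known through examples drawn according to it, or through the numbers $d(x)$. In the usual paradigms of distribution learning, the target is known in the first way only. Kearns et al. [12] measure the error of a conjecture $q$ by the Kullback–Leibler divergence $KL(d,q)$. Magnoni, Mirolli, Montagna and Simi [13] use the distance $D(d,q)=\sum_x|d(x)-q(x)|$. They distinguish *absolute* PAC learning, where the number of examples does not depend on the target, from PAC learning *wrt the indexes*, where it may grow with the length of an index of the target. They also separate computational obstacles to learning from *structural* ones, which stop even a non-computable learner.

The frequentist learner of [13] estimates $d(x)$ by counting. It succeeds exactly on the classes whose members are essentially concentrated on polynomially many points. Outside these classes a sample may contain no repetitions, and counting does not even tell the learner how probable its own examples are. How much of the difficulty of learning is due to this ignorance? To find out, we let a teacher attach to each example $x$ a *label*, namely an approximation of $\ln d(x)$. A similar situation arises when one generative model is trained on the output of another (cf. [10]).

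Such information has been considered before. In distribution *testing* it is very powerful: some problems which need a number of plain examples growing with the domain can be solved at a cost independent of the domain [6, 14]. In *learning* it has been studied for particular classes. The paper [20] shows that exact probabilities improve the rate of learning arbitrary conditional distributions over a finite domain. The paper [11] considers quality labels, such as a thresholded log-likelihood, for families such as the Gaussian location family. In [3] the density levels are the object to be learned, rather than part of the data. We know of no comparison of the two kinds of examples which is valid for all classes. The entropy methods of [16] do not provide one, since a learnable class may have infinite covering numbers and unbounded likelihood ratios.

Some limit on the precision of the labels is necessary, because the digits of one exact probability can code the whole target. But on an infinite domain even the integer part of $\ln d(x)$ can have arbitrarily many digits. Thus there is no a priori bound on the information carried by a single coarse label.

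In Section 3 we prove that, wrt the expected divergence, a label is nevertheless worth only a bounded number of examples. Suppose that labels carry Laplace noise of scale $\gamma\le 1$. In a regular parametric family, a labelled example then has $1+1/\gamma^2$ times the Fisher information of a plain one. Up to a constant, this exchange rate turns out to be an upper bound for *every* class and *every* sample size:

$$R(t)\le 2R^T(m)\qquad\text{whenever } t\ge 35m/\gamma^2 .$$

Here $R$ and $R^T$ are the minimax risks without and with the teacher. The inequality persists, with the same constants, when examples are strings of any fixed length and each symbol is labelled with its conditional probability. We also treat rounding errors and arbitrary bounded errors. For one Laplace label per example, we find the largest exchange rate at every small error, up to a constant factor.

In Section 4 we turn to absolute PAC learning, and we allow labels with polynomially many binary places. They remove no structural obstacle wrt $KL$. The same holds wrt $D$ if the distances between distinct members of the class are bounded away from zero.

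For general classes the distance $D$ behaves differently. In Section 5 we exhibit a class which is absolutely PAC learnable wrt $D$ from coarse labels, but cannot be learned from any fixed number of plain examples. We then characterize the functions of the index of the target which can make up for the missing labels.

The main idea, in Sections 3 and 4, is to draw a second target $d'$ from the posterior distribution and to run the learner on the labels of $d'$. If these differ much from the true labels, the learner's conjecture fits the other examples in a way that is possible only if the labels carry much information about those examples. But the information in a label is at most logarithmic in that same difference. Hence the difference is small.

Several ingredients are classical. The symmetry between the target and a posterior draw is known as the Nishimori identity [18]. Bounding overfitting by mutual information follows [19, 15, 5], the use of the midpoint of two densities follows [4], and weighted union bounds over descriptions follow [1]. Rare examples which name the target appear in [2].

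All our results concern numbers of examples, and labels can certainly affect running time. For instance, learning the distribution of noisy parity examples is believed to be hard [12], whereas labels disclose the noise and reduce the problem to linear algebra.

## 2. Preliminaries

Distributions are taken over $\mathbf N$, or over another countable set. We write $\ln$ and $\log$ for the logarithms to the bases $e$ and $2$, and $\ln^+z$ for $\max(0,\ln z)$. The $r$-fold iterates of $\log$ and of $z\mapsto2^z$ are $\log^{(r)}$ and $\exp_2^{(r)}$. We put

$$D(d,q)=\sum_x|d(x)-q(x)|,\qquad KL(d,q)=\sum_xd(x)\ln\frac{d(x)}{q(x)} .$$

Pinsker's inequality says that $KL\ge D^2/2$. Mutual information, denoted by $I$, is measured with natural logarithms. We use the chain rule, the data processing inequality, Fano's inequality, and the following standard facts, also in conditional form (cf. [7]).

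**Proposition 2.1.**

(a) *If $X_1,\dots,X_r$ are independent, then $\sum_jI(X_j;Y)\le I(X_1,\dots,X_r;Y)$.*

(b) *If each $Y_j$ is obtained from $U_j$ using independent randomness, then $I(U_1,\dots,U_r;Y_1,\dots,Y_r)\le\sum_jI(U_j;Y_j)$.*

(c) *If $X$ has distribution $p$, and $q_Y$ is a distribution determined by $Y$, then $E\ln(q_Y(X)/p(X))\le I(X;Y)$.*

(d) *If $X$ has distribution $p_Y$ given $Y$, then $I(X;Y)\le E\,KL(p_Y,q)$ for every fixed $q$, with equality when $q$ is the distribution of $X$.*

**Proposition 2.2** (Minimax theorem [9]). *Let $C$ be a compact convex subset of a Hausdorff locally convex space, and let $\mathscr F$ be a family of convex lower semicontinuous functions from $C$ to $[0,\infty]$. If every finite convex combination of members of $\mathscr F$ is at most $\rho$ at some point, then there is a point at which all members of $\mathscr F$ are at most $\rho$.*

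(The value $\infty$ is harmless, since each function can be replaced by its continuous affine minorants.)

**Proposition 2.3.** *Let a list of $K$ distributions be given, and let $d$ be any distribution.*

(a) (Progressive mixture, cf. [16].) *From $v\ge1$ examples one can form $\hat q$ with $E\,KL(d,\hat q)\le\min_qKL(d,q)+(\ln K)/v$, where $q$ ranges over the list.*

(b) ([17, 8].) *From $O(n^2\ln(2Kn))$ examples one can select $\hat q$ such that $D(d,\hat q)\le3\min_qD(d,q)+1/n$ with probability at least $1-1/n$.*

**Definition 2.4.** A *teacher* is a possibly randomized map $T$ from real numbers to labels. Let $0<\gamma\le1$.

- The *Laplace teacher* of precision $\gamma$ maps $z$ to $z+\gamma Z$, where $Z$ has density $\frac12e^{-|t|}$.
- The *rounding teacher* of precision $\gamma$ maps $z$ to $\lfloor z/\gamma\rfloor$.
- A teacher is *$\gamma$-accurate* if it always maps $z$ into $[z-\gamma,z+\gamma]$.

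For a distribution $d$ over $\mathbf N^k$ and a string $x$, let $\lambda_h(d,x)$ be the logarithm of the conditional probability of the $h$th symbol of $x$, given the preceding ones. After a prefix of probability zero, conditional distributions are fixed arbitrarily. A *labelled example* is a string $x$ drawn according to $d$, together with $T(\lambda_1(d,x)),\dots,T(\lambda_k(d,x))$. Every call to $T$ uses fresh randomness. For $k=1$, the only label is $T(\ln d(x))$.

A *learner* is a measurable, possibly randomized, map from samples to distributions. It may depend on the class to be learned.

**Definition 2.5.** Let a class $\mathscr D$ be given. The *risk* of a learner with conjecture $q$ is $\sup_{d\in\mathscr D}E\,KL(d,q)$. The infimum of the risks of the learners using $m$ plain examples is $R(m)$. For $m$ examples labelled by $T$, it is $R^T(m)$.

**Definition 2.6.** Let $\Delta$ be $D$ or $KL$. A learner *succeeds at level $n$* on $d$, wrt $\Delta$, if its conjecture $q$ satisfies $\Delta(d,q)<1/n$ with probability greater than $1-1/n$.

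A class $\mathscr D$ over $\mathbf N$ is *absolutely PAC learnable* wrt $\Delta$ if there is a polynomial $p$ such that, for each $n\ge1$, some learner using $p(n)$ plain examples succeeds at level $n$ on all $d\in\mathscr D$. It is so learnable *from labels* if the same holds with the examples labelled by the rounding teacher of precision $2^{-p(n)}$.

We take polynomials to be non-zero, with natural coefficients. For $\Delta=D$ and plain examples, this is the non-computable paradigm of [13]. Indeed, coins can be removed by averaging the conjectures and applying Markov's inequality, and any conjecture can be approximated by a finite distribution.

## 3. Learning wrt the divergence: the worth of a label

We measure the difference of two log-probabilities by the function

$$\psi(z)=\ln\cosh(z/2).$$

It is even and convex, and $0\le\psi(z)\le|z|/2$. From $\cosh2z\le\cosh^4z$ we get $\psi(2z)\le4\psi(z)$. Therefore

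$$\psi(z+z')\le2\psi(z)+2\psi(z'),\qquad \ln\frac{1+e^z}2=\frac z2+\psi(z).\tag{3.0.1}$$

**Definition 3.1.** A *capacity bound* for a teacher $T$ is a concave nondecreasing function $G:[0,\infty)\to[0,\infty)$ such that

$$I(U;T(U))\le G(E\psi(U-v))$$

for every real $v$ and every real random variable $U$ with finitely many values. We put $G_k(a)=kG(a/k)$.

**Theorem 3.2.** *Let $\mathscr D$ be any class of distributions over $\mathbf N^k$, and let $G$ be a capacity bound for $T$. Suppose that some learner has risk at most $\varepsilon>0$ on $m\ge1$ examples labelled by $T$. Then, for every positive integer $u\ge G_k(4\varepsilon)/\varepsilon$,*

$$R((2u+1)m)\le\varepsilon+\frac{G_k(4\varepsilon)}u .$$

**Proof.** Let $\Phi$ be the given learner. Since $KL$ is convex in its second argument, we can assume that $\Phi$ is deterministic.

Fix a prior on $\mathscr D$ with finite support. Draw $d$ from the prior, and draw $\sigma=\langle x_1,\dots,x_t\rangle$ according to $d$, where $t=(u+1)m$. Let $\tau$ consist of the first $m$ examples. Next, draw $d'$ from the posterior given $\sigma$, conditionally independently of $d$. The joint law of $(d,d',\sigma)$ is unchanged if we exchange $d$ and $d'$, or if we permute the examples.

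Let $y$ and $y'$ be the labels which $T$ assigns to $\tau$ for the targets $d$ and $d'$, respectively. For distributions $p,q$ which are positive at $x$, put

$$\Psi(p,q,x)=\sum_{h=1}^k\psi\big(\lambda_h(p,x)-\lambda_h(q,x)\big).$$

Let $A=E\,\Psi(d,d',x_j)$. This number does not depend on $j$.

**Claim 1.** $A$ is finite, and $E\ln(d'(x_j)/d(x_j))=0$.

*Proof.* The variable $\lambda_h(d',x_j)-\lambda_h(d,x_j)$ has a symmetric law. Its positive part is at most

$$\ln\sum_p\exp\big(\lambda_h(p,x_j)-\lambda_h(d,x_j)\big),$$

where $p$ ranges over the $M$ members of the support of the prior. Each summand has expectation at most $1$. By Jensen's inequality, the positive part has expectation at most $\ln M$. So the variable is integrable and has mean zero. Both assertions follow by summing over $h$.

**Claim 2.** Both $\sum_{j=m+1}^tI(x_j;y'\mid d,\tau)$ and $I(d;y\mid\sigma)$ are at most $mG_k(A)$.

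*Proof.* Condition on a value of $(d,\tau)$. The examples $x_j$, $j>m$, are then independent. Each number $U_{ih}=\lambda_h(d',x_i)$, $i\le m$, takes finitely many values, and $y'$ is obtained by applying $T$ to these numbers separately. By Proposition 2.1(a), data processing and Proposition 2.1(b), under this conditioning

$$\sum_{j>m}I(x_j;y')\le\sum_{i\le m}\sum_{h\le k}I(U_{ih};T(U_{ih}))\le\sum_{i\le m}\sum_{h\le k}G\big(E\psi(U_{ih}-\lambda_h(d,x_i))\big).$$

Now average over $(d,\tau)$. The averages of the $mk$ arguments of $G$ add up to $mA$. Since $G$ is concave, we obtain the bound $mkG(A/k)$.

Given $\sigma$, the variable $d'$ is independent of $(d,y)$. Hence $I(d;y\mid\sigma)=I(d;y\mid\sigma,d')$. Condition on $(\sigma,d')$ and argue as before, with the inputs $\lambda_h(d,x_i)$ and the constants $\lambda_h(d',x_i)$. This gives the second bound.

**Claim 3.** $A\le2\varepsilon+2G_k(A)/u$.

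*Proof.* Let $q=\Phi(\tau,y')$, and fix $j>m$. Given $d'$, the pair $(\tau,y')$ is a labelled sample from $d'$, and $x_j$ is an independent example from $d'$. Thus $q(x_j)>0$ almost surely, and

$$0\le E\ln\frac{d'(x_j)}{q(x_j)}=E\,KL(d',q)\le\varepsilon .$$

By Claim 1, $E\ln(d(x_j)/q(x_j))$ has the same value.

For $p\in\{d,d'\}$, let $p\diamond q$ be the distribution over $\mathbf N^k$ whose conditional distribution after each prefix is the average of those of $p$ and $q$. Applying (3.0.1) to each symbol, we get

$$\ln\frac{(p\diamond q)(x_j)}{p(x_j)}=\frac12\ln\frac{q(x_j)}{p(x_j)}+\Psi(p,q,x_j).$$

Consequently,

$$E\,\Psi(p,q,x_j)\le\frac\varepsilon2+E\ln\frac{(p\diamond q)(x_j)}{p(x_j)} .\tag{3.2.1}$$

For $p=d'$, the last term equals $-E\,KL(d',d'\diamond q)\le0$. For $p=d$, condition on $(d,\tau)$. Then $x_j$ has distribution $d$, and $d\diamond q$ is determined by $y'$. By Proposition 2.1(c), the last term is at most $I(x_j;y'\mid d,\tau)$. Therefore, by (3.0.1) and (3.2.1),

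$$A\le2E\,\Psi(d,q,x_j)+2E\,\Psi(d',q,x_j)\le2\varepsilon+2I(x_j;y'\mid d,\tau).$$

Averaging over the $um$ values of $j$ and using Claim 2, we obtain Claim 3.

We deduce that $A\le4\varepsilon$. Indeed, $G_k(a)/a$ is nonincreasing. So, if $A>4\varepsilon$, Claim 3 and the choice of $u$ give

$$A\le2\varepsilon+\frac{2A}{4\varepsilon}\cdot\frac{G_k(4\varepsilon)}u\le2\varepsilon+\frac A2,$$

which is impossible because $A$ is finite.

Now draw a sequence $\sigma'$ of $um$ further examples according to $d$. By the chain rule, Claim 2, and Proposition 2.1(d) applied to the $um$-fold product of $\Phi(\tau,y)$,

$$I(d;\sigma'\mid\sigma)\le I(d;y\mid\sigma)+I(d;\sigma'\mid\sigma,y)\le mG_k(4\varepsilon)+um\varepsilon .$$

The left-hand side is the sum of the $um$ terms $I(d;x_{s+1}\mid x_1,\dots,x_s)$, $t\le s<t+um$. One of them is therefore at most $\rho=\varepsilon+G_k(4\varepsilon)/u$. By Proposition 2.1(d), this term is the expected error, averaged over the prior, of the posterior mean given $s$ plain examples. Thus, for every prior with finite support, some learner on $(2u+1)m$ plain examples has average error at most $\rho$.

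It remains to remove the prior. Let $C$ be the set of maps from samples of this length to non-negative vectors $q$ with $\sum_xq(x)\le1$. This set is convex, and compact in the product topology. For such vectors, the log-sum inequality gives

$$KL(d,q)=\sup_F\Big(\sum_{x\in F}d(x)\ln\frac{d(x)}{q(x)}+(1-d(F))\ln(1-d(F))\Big),$$

where $F$ ranges over finite sets. So the expected error on each $d\in\mathscr D$ is a non-negative, convex, lower semicontinuous function on $C$. Proposition 2.2 yields a member of $C$ whose expected error is at most $\rho$ on every $d\in\mathscr D$. Completing its outputs to distributions does not increase the error. □

**Lemma 3.3.** *Let $0<\gamma\le1$.*

(a) *The Laplace teacher has the capacity bound $\ln(1+4a/\gamma^2)$.*

(b) *The rounding teacher has the capacity bound $3+\ln(1+4a/\gamma^2)$.*

(c) *Let $0<\beta\le1/3$ and $\Lambda=\ln(1/\beta)$. Some $\gamma$-accurate teacher has the capacity bound $8a\Lambda^2/\gamma^2+4\beta\Lambda$.*

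**Proof.** For $z\ge0$ let $\varphi(z)=z+e^{-z}-1$. The ratio $\varphi(z)/z^2=\int_0^1(1-s)e^{-sz}\,ds$ is nonincreasing. Moreover $\varphi\le4\psi$, since both vanish at $0$ and $1-e^{-z}\le2\tanh(z/2)$. Hence $\varphi(z/\gamma)\le4\psi(z)/\gamma^2$. Put $W=U-v$ and $a=E\psi(W)$. We use the fact that a real variable $Y$ has differential entropy at most $\ln(2e\,E|Y|)$, with equality for centred Laplace variables.

(a) For fixed $w$, one has $E|w+\gamma Z|=\gamma(1+\varphi(|w|/\gamma))$. Thus

$$I(U;U+\gamma Z)\le\ln\frac{E|W+\gamma Z|}\gamma\le\ln(1+4a/\gamma^2).$$

(b) The integer $V=\lfloor U/\gamma\rfloor-\lfloor v/\gamma\rfloor$ satisfies $|V|\le|W|/\gamma+1\le2+\varphi(|W|/\gamma)$. Its entropy is the differential entropy of $V$ plus an independent variable uniform on $[-\frac12,\frac12]$. This is at most $\ln(2e(\frac52+4a/\gamma^2))\le3+\ln(1+4a/\gamma^2)$.

(c) Let $Y=U+(\gamma/\Lambda)Z$, and let $B$ be the indicator of the event $|Z|\le\Lambda$, which has probability $1-\beta$. Conditioning the noise on this event defines a $\gamma$-accurate teacher. The variable $B$ is independent of $U$, and its entropy is at most $\beta\ln(e/\beta)\le2\beta\Lambda$. By (a),

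$$(1-\beta)\,I(U;Y\mid B=1)\le I(U;Y,B)\le4a\Lambda^2/\gamma^2+2\beta\Lambda .\qquad\square$$

**Corollary 3.4.** *Let $\mathscr D$ be any class over $\mathbf N^k$, let $m\ge1$, and let $0<\gamma\le1$.*

(a) *For the Laplace teacher and every integer $u\ge16/\gamma^2$,*

$$R((2u+1)m)\le\Big(1+\frac{16}{u\gamma^2}\Big)R^T(m).$$

*In particular, $R(t)\le2R^T(m)$ for $t\ge35m/\gamma^2$.*

(b) *Let $k=1$, and suppose that some learner has risk at most $\varepsilon>0$ on $m$ examples labelled by the Laplace teacher. Then $R(t)\le2\varepsilon$ for*

$$t\ge m\Big(3+\frac2\varepsilon\ln\Big(1+\frac{16\varepsilon}{\gamma^2}\Big)\Big).$$

*For the rounding teacher, the same holds with $6m/\varepsilon$ more examples.*

(c) *Let $0<\varepsilon\le1/3$, and suppose that some learner has risk at most $\varepsilon$ on $m$ labelled examples with every $\gamma$-accurate teacher. Then $R(t)\le2\varepsilon$ for $t\ge75\,m\ln^2(k/\varepsilon)/\gamma^2$.*

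**Proof.** Apply Theorem 3.2 and Lemma 3.3. In (a), use $G_k(4\varepsilon)\le16\varepsilon/\gamma^2$ and let $\varepsilon$ decrease to $R^T(m)$. In (b) and (c), take $u=\lceil G_k(4\varepsilon)/\varepsilon\rceil$. In (c), the choice $\beta=\varepsilon/k$ gives $G_k(4\varepsilon)\le36\varepsilon\Lambda^2/\gamma^2$. □

For the Laplace teacher, the bound in (b) has the right order in both parameters.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1$ and $0<\varepsilon\le1/324$, and let $T$ be the Laplace teacher. For every sufficiently large $m$ there is a finite class, with $k=1$, such that $R^T(m)\le\varepsilon$, while $R(t)>2\varepsilon$ for all $t\le c\,m\ln(1+\varepsilon/\gamma^2)/\varepsilon$.*

**Proof.** Put $\eta=9\sqrt\varepsilon\le\frac12$ and $s=\eta/\gamma$. Let $\Gamma$ consist of $g$ equally spaced points from $-1$ to $1$, where $g=2$ if $s\le196$ and $g=\lceil s\rceil$ otherwise. Code each point $\xi\in\Gamma^M$ by one natural number, and define

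$$d_i(\xi)=g^{-M}(1+\eta\xi_i),\qquad i=1,\dots,M .$$

The affinity $\int\sqrt{ff'}$ of two unit Laplace densities with centres at distance $z$ is the decreasing function $b(z)=(1+z/2)e^{-z/2}$. So the laws of a labelled example under two distinct targets have affinity

$$\alpha\le E\Big[\sqrt{(1+\eta\zeta)(1+\eta\zeta')}\;b\big(\tfrac23s|\zeta-\zeta'|\big)\Big],$$

where $\zeta,\zeta'$ are independent and uniform on $\Gamma$. The number $\alpha$ does not depend on $M$.

If $s\le196$, then $\alpha\le(1+b(s))/2\le1-c_1s^2$ for an absolute $c_1>0$. Otherwise $\alpha\le\frac3{2g}\sum_{j\in\mathbf Z}b(|j|)\le14/s\le s^{-1/2}$. In both cases $\ln(1/\alpha)\ge c_2\ln(1+\varepsilon/\gamma^2)$ for an absolute $c_2>0$.

Take $M=\lfloor\alpha^{-m/2}\rfloor$. For large $m$ we have $M\ge648$ and $\ln M\ge\frac m4\ln(1/\alpha)$. On $m$ labelled examples, maximum likelihood misses the target with probability at most $M\alpha^m\le1/M$. Since $KL(d_i,d_j)\le\sum_\xi(d_i-d_j)^2/d_j\le8\eta^2$, its risk is at most $\varepsilon$.

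On the other hand, each $d_i$ has divergence at most $\eta^2$ from the uniform distribution, and $D(d_i,d_j)=\eta E|\zeta-\zeta'|\ge2\eta/3$ for $i\ne j$. Let $t\le(\ln M)/4\eta^2$. By Fano's inequality, for every learner on $t$ plain examples there is a target from which its conjecture has distance at least $\eta/3$ with probability at least $\frac12$. By Pinsker's inequality, $R(t)\ge\eta^2/36>2\varepsilon$. □

## 4. Absolute PAC learning: guessing the labels

From now on $k=1$. Theorem 3.2 does not apply directly to PAC learning, because a PAC learner may have infinite divergence on rare samples. We prove instead that, if a class can be learned even roughly from labels, then the labels can be guessed from plain examples. The number of guesses depends neither on the class nor on the magnitude of the labels.

**Lemma 4.1.** *Let $0<\gamma,\delta\le1$. Suppose that a learner $\Phi$ uses $m\ge1$ examples labelled by the rounding teacher of precision $\gamma$, and that on every $d\in\mathscr D$ its conjecture satisfies $KL(d,q)\le1$ with probability at least $1-\delta$.*

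*Then there is a randomized procedure which, on $2m$ plain examples, lists at most $(230/\gamma^2\delta)^m$ vectors in $\mathbf Z^m$. For every $d\in\mathscr D$, with probability at least $1-12\delta$, the list contains the vector of labels of the first $m$ examples.*

**Proof.** Split the sample into two blocks $\sigma_1,\sigma_2$ of length $m$. Let $y_b(d)\in\mathbf Z^m$ be the labels of $\sigma_b$ for the target $d$. Draw the coins of $\Phi$ once, and use them in all its runs. For $o\in\mathbf Z^m$ put

$$q_{d,b,o}=\Phi(\sigma_b,y_b(d)+o),\qquad w(o)=\prod_{i\le m}\frac1{3(1+|o_i|)^2}.$$

Note that $\sum_ow(o)\le1$. Call $d$ *typical* if the following inequalities hold for $b=1,2$ and for all $o$, the sums being taken over the $m$ examples of the block other than $\sigma_b$:

$$\sum_x\ln^+\frac{d(x)}{q_{d,b,0}(x)}\le\frac{2m}\delta,\tag{4.1.1}$$

$$\sum_x\ln^+\frac{q_{d,b,o}(x)}{d(x)}\le m\ln2+\ln\frac1{\delta w(o)} .\tag{4.1.2}$$

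**Claim 1.** The target is typical with probability at least $1-6\delta$.

*Proof.* If $KL(d,q)\le1$, then $E_d\ln^+(d/q)=KL(d,q)+E_d\ln^+(q/d)\le2$. By the hypothesis on $\Phi$ and Markov's inequality, (4.1.1) fails with probability at most $2\delta$ for each $b$. For any fixed $q$, the product of $\max(1,q/d)$ over $m$ independent examples has expectation at most $2^m$. So (4.1.2) fails with probability at most $\delta w(o)$ for each $b$ and $o$. Adding these bounds proves the claim.

**Claim 2.** If $d$ and $d'$ are positive on the sample and both are typical, then $\|y_1(d')-y_1(d)\|_1\le41m/\gamma^2\delta$.

*Proof.* Let $a_b$ be the mean of $|\ln(d'(x)/d(x))|$ over $\sigma_b$, and let $a=\max(a_1,a_2)$. Fix $b$, and put $o=y_b(d')-y_b(d)$. By concavity of the logarithm,

$$\ln(1/w(o))\le m\ln3+2m\ln(2+a/\gamma).$$

Observe that $q_{d,b,o}=q_{d',b,0}$. Adding (4.1.1) for $d'$ to (4.1.2) for $d$, we find that the mean of $\ln^+(d'/d)$ over the other block is at most $3/\delta+\ln6+2\ln(2+a/\gamma)$. The same holds with $d$ and $d'$ exchanged, and for both values of $b$. Using $4\ln(2+a)\le a/2+6$, we get

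$$a\le\frac6\delta+4+4\ln\Big(2+\frac a\gamma\Big)\le\frac6\delta+10+4\ln\frac1\gamma+\frac a2 .$$

Thus $a\le40/\gamma\delta$. Since $\|y_1(d')-y_1(d)\|_1\le m(a/\gamma+1)$, Claim 2 follows.

Call a vector a *good guess* if it lies within $\ell_1$ distance $41m/\gamma^2\delta$ of $y_1(d)$, where $d$ is the target. Draw $d$ from a prior with finite support, and draw $d'$ from the posterior given the sample. Jointly with the sample and the coins, $d'$ has the same law as $d$. By the two claims, $y_1(d')$ is a good guess with probability at least $1-12\delta$.

Now consider the maps from samples to non-negative measures of mass at most $1$ on $\mathbf Z^m$. They form a convex set, compact in the product topology. For each target and each sample there are finitely many good guesses. By dominated convergence, the probability of not making a good guess is therefore a continuous affine function of the map. Proposition 2.2 gives one randomized guess which is good with probability at least $1-12\delta$ for every target.

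The procedure lists all integer vectors within distance $rm$ of this guess, where $r=41/\gamma^2\delta$. Their number is at most

$$2^m\binom{\lfloor rm\rfloor+m}m\le(2e(r+1))^m\le(230/\gamma^2\delta)^m.\qquad\square$$

**Theorem 4.2.** *For every class $\mathscr D$ of distributions over $\mathbf N$, the following are equivalent:*

(i) *$\mathscr D$ is absolutely PAC learnable wrt $KL$.*

(ii) *$\mathscr D$ is absolutely PAC learnable wrt $KL$ from labels.*

**Proof.** (i) ⇒ (ii). Ignore the labels.

(ii) ⇒ (i). Let $p$ be the polynomial in (ii). Given $n$, put $n'=16n^2$, $m=p(n')$, $\gamma=2^{-m}$ and $\delta=1/n'$. Let $\Phi$ be the learner for level $n'$. Apply Lemma 4.1, and run $\Phi$ on the first $m$ examples with each listed vector of labels. We obtain at most $K=(230\cdot4^mn')^m$ distributions. With probability at least $1-13/n'$, one of them satisfies $KL(d,q)<1/n'$.

Apply Proposition 2.3(a) with $\lceil n'\ln K\rceil$ fresh examples. On the event just described, the conditional expected divergence is at most $2/n'$. By Markov's inequality, the divergence is at least $1/n$ with total probability at most $(13+2n)/n'<1/n$. The number of examples is bounded by a polynomial in $n$. □

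**Corollary 4.3.** *Suppose that, for some $\alpha>0$, distinct members of $\mathscr D$ have distance at least $\alpha$. If $\mathscr D$ is absolutely PAC learnable wrt $D$ from labels, then it is absolutely PAC learnable wrt $D$.*

**Proof.** A conjecture at distance less than $\alpha/2$ from the target determines the target. So $\mathscr D$ satisfies (ii) of Theorem 4.2, and hence (i). Now apply Pinsker's inequality. □

## 5. PAC learning wrt the indexes

In this section the error is always measured by $D$. We first show that Corollary 4.3 fails for general classes. The structural obstacle of [13, Example 3.2] is the class of uniform distributions on finite sets. We stack several such distributions, and we let the *cardinality* of each set code all the preceding sets. A label discloses this cardinality, whereas a short plain sample does not.

**Lemma 5.1.** *Let $L\ge1$ and $n\ge8$ be integers, and put $N=n^{2^L-1}$. There is a finite class $\mathscr D_{L,n}$ over a finite domain with the following properties.*

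(a) *For every $s\ge1$, some learner succeeds at level $s$ on all members using $32s^3$ examples, labelled by the rounding or the Laplace teacher of any given precision $\gamma\le1$.*

(b) *No learner using at most $N$ plain examples succeeds at level $2n$ on all members.*

(c) *If $L\le n$, the class has at most $\exp_2^{(3L+3)}(n)$ members.*

**Proof.** Let $B=16N^2$. We define disjoint finite sets $X_0,\dots,X_{L+1}$, called *layers*, and sets $H_0,\dots,H_L$ of *descriptions*.

The layer $X_0$ has one point, and $H_0=\{0,1\}$. For $1\le j\le L$, fix a bijection $\nu_j$ from $H_{j-1}$ onto $\{1,\dots,|H_{j-1}|\}$. Let $X_j$ have $B^{|H_{j-1}|}$ points, and put

$$H_j=\{(h,Y):h\in H_{j-1},\ Y\subseteq X_j,\ |Y|=B^{\nu_j(h)}\}.$$

Thus a member $h$ of $H_L$ consists of a bit, its *root*, and sets $Y_1,\dots,Y_L$. The layer $X_{L+1}$ has one point $x_h$ for each $h\in H_L$. Put $Y_0=X_0$ and $Y_{L+1}=\{x_h\}$.

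Let $a_1=1/n$, $a_{j+1}=a_j^2$ for $1\le j\le L$, and $a_0=1-\sum_{j=1}^{L+1}a_j$. The distribution $d_h$ spreads the mass $a_j$ uniformly over $Y_j$, for $0\le j\le L+1$. We take $\mathscr D_{L,n}=\{d_h:h\in H_L\}$.

(a) Let $J$ be the highest layer met by the sample. The learner acts as follows.

- If $J=0$, it conjectures any member of the class.
- If $J=L+1$, the sample names the target.
- Otherwise, it takes the first example in $X_J$, and decodes its label to the nearest possible value of $\ln(a_J/|Y_J|)$. This value determines a description in $H_{J-1}$, and the learner conjectures any member extending that description.

In the last case the possible values are at least $\ln B$ apart. So the decoding is always correct for the rounding teacher, and it fails with probability at most $B^{-1/2}=1/4N$ for the Laplace teacher. If it is correct, the error is at most $2\sum_{i\ge J}a_i\le4a_J$.

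Let $j$ be the least number in $\{1,\dots,L\}$ with $4a_j<1/s$, and let $j=L+1$ if there is none. If $j=1$, any two members have distance less than $1/s$, and we are done. Otherwise $a_j=a_{j-1}^2\ge1/16s^2$, so that $J<j$ has probability at most $e^{-2s}<1/2s$. When $J\ge j$, the learner can fail only through a wrong decoding. This requires $j\le L$, in which case $s<1/4a_L\le N/4$, and so $1/4N<1/2s$. The total probability of failure is less than $1/s$.

(b) If two members have different roots, their sets $Y_1$ have sizes $B$ and $B^2$. Their distance is therefore at least $2a_1(1-1/B)>1/n$. A learner succeeding at level $2n$ would thus find the root with probability greater than $15/16$.

Fix a root, choose $Y_1,\dots,Y_L$ in turn, uniformly among the admissible sets, and draw $N$ examples. Compare this with the modified experiment in which the examples falling in each $Y_j$, $1\le j\le L$, are drawn without replacement. As $|Y_j|\ge B$, the probability of any event changes by at most $N^2/B=1/16$.

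In the modified experiment, condition on the layers in which the examples fall; these are independent of the target. Given the root, the sets $Y_1,\dots,Y_{j-1}$ and the examples in them, the examples in $Y_j$ form a uniformly random sequence of distinct points of $X_j$. Hence the joint law of the examples in $X_0,\dots,X_L$ does not depend on the root. The last layer is met with probability at most $Na_{L+1}=1/n\le1/8$.

So, in the original experiment, the probabilities of any event under the two roots differ by at most $1/4$. This is a contradiction.

(c) A member of $H_j$ is determined by its last set. Hence, if $z\ge\max(B,|H_{j-1}|)$, then $|H_j|\le2^{z^z}\le\exp_2^{(3)}(z)$. For $L\le n$ we also have $B\le n^{2^{n+1}}\le\exp_2^{(3)}(n)$. Induction on $j$ gives the bound. □

**Example 5.2.** Place the classes $\mathscr D_{L,8}$, $L\ge1$, on disjoint subsets of $\mathbf N$. Their union is absolutely PAC learnable from labels, but no learner using a fixed number of plain examples succeeds on it at level $16$.

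**Proof.** Any example tells which of the classes contains the target. Apply Lemma 5.1(a) and (b). □

Thus a learner without labels may need a number of examples which grows with the index of the target. We now determine how slow this growth can always be made.

**Definition 5.3.** Let $g:\mathbf N\to\mathbf N$ be nondecreasing. An indexed class $\langle d_i:i\in\mathbf N\rangle$ is *PAC learnable at rate $g$* if there are a polynomial $P$ and, for each $n\ge1$, a learner which succeeds at level $n$ on each $d_i$ whenever it is given at least $P(n,g(i))$ plain examples.

A conjecture can be replaced by the index of a nearly closest member of the class, at the cost of a constant factor in the error. Therefore the three non-computable paradigms of [13] (absolute, wrt the indexes, and weak) correspond to the constant rate, the binary length, and the identity.

**Theorem 5.4.** *For every nondecreasing $g:\mathbf N\to\mathbf N$, the following are equivalent:*

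(i) *Every indexed class which is absolutely PAC learnable wrt $D$ from labels is PAC learnable at rate $g$.*

(ii) *There is $r\ge1$ such that $g(i)\ge\log^{(r)}i$ for all sufficiently large $i$.*

**Proof.** (ii) ⇒ (i). Let $p$ be the polynomial of the learners from labels, let $d$ be the target, and put $f(z)=\ln(2+z)$.

**Claim.** Let $m=p(n)$, and let a list of at most $K$ distributions be given. From $m$ plain examples one can form a list of at most $K'$ distributions, where $\ln K'=8nm^2f(\ln K)$. If the old list has a member within $1/nm$ of $d$, then, with probability at least $1-3/n$, the new list has a member within $1/n$ of $d$.

*Proof.* Let $F$ be the sum of the listed distributions. For each example $x$, consider all labels of precision $2^{-m}$ which are compatible with

$$\frac{F(x)}{Knm}\le d(x)\le2F(x).\tag{5.4.1}$$

If $F(x)=0$, take one arbitrary label. There are at most $2^m\ln(2Knm)+2$ labels for each example. Run the learner for level $n$ on all their combinations. The logarithm of the number of runs is at most $m(m+2nm+f(\ln K))\le8nm^2f(\ln K)$.

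Suppose that $q$ is in the old list and $D(d,q)\le1/nm$. The right inequality in (5.4.1) fails on a set of probability at most $d(\{x:d(x)>2q(x)\})\le D(d,q)$. The left one fails on a set of probability at most $\sum_xF(x)/Knm\le1/nm$. So the true labels are among those tried with probability at least $1-2/n$. On the true labels, the learner fails with probability less than $1/n$. This proves the Claim.

Suppose first that we know that $d\in\{d_0,\dots,d_i\}$. Put $n_1=8rn$ and $n_{j+1}=n_jp(n_j)$. Start from the list $d_0,\dots,d_i$, and apply the Claim with $n_r,n_{r-1},\dots,n_1$ in turn, each time on fresh examples. With probability at least $1-3/8n$, the final list has a member within $1/8n$ of $d$.

Since $r$ is fixed, each $n_j$ is a polynomial in $n$. Moreover $f(cz)\le cf(z)$ for $c\ge1$. So the logarithm of the length of the final list is at most a polynomial in $n$ times $f^{(r)}(\ln(i+1))$, where $f^{(r)}$ is the $r$-fold iterate. Now apply Proposition 2.3(b) with $2n$ in place of $n$. Both the error and the probability of failure are at most $3/8n+1/2n<1/n$. The number of examples used is at most

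$$S(n,i)=Q(n)\big(1+f^{(r)}(\ln(i+1))\big)$$

for some polynomial $Q$.

If no bound on the index is known, the learner takes the largest $i$ such that $S(n,i)$ does not exceed the length of its sample, and proceeds as above. (If there is no such $i$, it conjectures $d_0$.) It succeeds on each $d_i$ as soon as it has $S(n,i)$ examples. By (ii), $f^{(r)}(\ln(i+1))\le g(i)+O(1)$. Hence the class is PAC learnable at rate $g$.

(i) ⇒ (ii). Suppose that (ii) fails, and let $i_0=-1$. For $L=1,2,\dots$ we can choose $i_L$ such that $g(i_L)<\log^{(3L+4)}i_L$, and so large that

$$n_L=\lfloor\log^{(3L+4)}i_L\rfloor\ge\max(L,8),\qquad i_L-i_{L-1}\ge\log i_L .$$

By Lemma 5.1(c), $\mathscr D_{L,n_L}$ has at most $\log i_L$ members. Place these classes on disjoint subsets of $\mathbf N$. Enumerate $\mathscr D_{L,n_L}$, with repetitions, by the indexes $i$ with $i_{L-1}<i\le i_L$. By Lemma 5.1(a), the resulting indexed class is absolutely PAC learnable from labels.

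Suppose that it is PAC learnable at rate $g$, with polynomial $P$. Every index $i\le i_L$ satisfies $g(i)\le n_L$. So $P(2n_L,n_L)$ plain examples suffice for level $2n_L$ on $\mathscr D_{L,n_L}$. By Lemma 5.1(b),

$$P(2n_L,n_L)>n_L^{2^L-1}\qquad\text{for every }L,$$

which is impossible for a polynomial. □

In particular, the rates $\log\log i$, $\log\log\log i$, and so on are always sufficient, while the rate $\log^*i$ is not.
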